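\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Dp}{\mathcal{D}_+}
\newcommand{\TxtEx}{\mathbf{TxtEx}}
\newcommand{\leS}{\leq_{\textnormal{Scott}}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\dn}{{\downarrow}}

\title{Learning Families of Algebraic Structures\\ from Positive Data Modulo an Ideal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what can be learned by Scott-continuous reductions to the familiar Borel equivalence relations. A class of countable structures reduces to equality modulo an ideal if and only if it has the Schr\"oder--Bernstein property. For a countable family an iterated Fr\'echet ideal suffices, and we characterize every level of this transfinite hierarchy by a new kind of infinitary sentences. The relations $E_0$, $E_1$, $E_2$, $E_3$, $Z_0$ learn no more than equality. The shift of $\mathbb Z^2$ learns all families learnable from text, but no equivalence relation learns exactly these. This answers a question of Bazhenov, Fokina, Rossegger, Soskova, and Vatev.
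\end{abstract}

\section{Introduction}

In Gold's model~\cite{Gold}, a learner must identify an object in the limit from a growing supply of data. Fokina, K\"otzing, and San Mauro~\cite{FKS} applied this model to isomorphism types of equivalence structures. For arbitrary structures, learnability from informant (positive and negative data) is characterized by infinitary $\Sigma_2$ sentences~\cite{BFS}. Bazhenov, Cipriani, and San Mauro~\cite{BCS} proved that it is also equivalent to continuous reducibility of isomorphism to the relation $E_0$ of eventual agreement. Replacing $E_0$ by other relations yields a learning hierarchy, which has been studied for the standard benchmarks~\cite{BCS} and for the finite Friedman--Stanley jumps~\cite{CMS}.

Bazhenov, Fokina, Rossegger, Soskova, and Vatev~\cite{Text} began the corresponding theory for positive data. They showed that a family $\{\A_i:i\in\omega\}$ is learnable from text (\emph{$\TxtEx$-learnable}) exactly when each $\A_i$ is singled out in the family by a positive infinitary $\Sigma_2$ sentence, called a $\Sigma^p_2$ sentence. Their reductions are the Scott-continuous maps, that is, enumeration operators with an oracle. They asked for a characterization of $\TxtEx$-learnability by such maps and familiar Borel equivalence relations~\cite[Question~1]{Text}.

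\medskip

A short argument shows that no relation can take over the role of $E_0$ (Proposition~\ref{prop:nogo}). The substantial problem is to find the learning hierarchy that Scott-continuous reductions do define. Most familiar relations have the form $E_I$, equality modulo an ideal $I$. Our main results (Theorems~\ref{th:levels} and~\ref{th:sb}) are the following.
\begin{itemize}
\item A class of countable structures, with any number of isomorphism types, reduces to some $E_I$ if and only if any two bi-embeddable members are isomorphic. For a countable family, $I$ can be taken to be an iterated Fr\'echet ideal $\Fin^\xi$.
\item For $1\leq\xi<\omega_1$, a countable family $\{\A_i:i\in J\}$ reduces to $E_{\Fin^\xi}$ if and only if there are a partial order $\preceq$ on $J$, $\Sigma^m_{1+\xi+1}$ sentences $\varphi_i$, and $\Pi^m_{1+\xi+1}$ sentences $\psi_i$ such that
\begin{equation}\tag{$\ddagger$}
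\A_j\models\varphi_i\iff i\preceq j,\qquad \A_j\models\psi_i\iff j\not\preceq i.
\end{equation}
\end{itemize}
Here $\Sigma^m_\alpha$ and $\Pi^m_\alpha$ are classes of \emph{monotone} formulas. These have no negations, and their universally quantified variables occur only in inequalities. In Section~\ref{sect:monotone} we prove a level-by-level pullback theorem for them. Unlike the pullback theorem of~\cite{LE}, it detects how far one structure is from embedding into another.

Section~\ref{sect:appl} determines the power of every benchmark considered in~\cite{BCS}. In particular, there is a dichotomy for Borel ideals: either $E_I$ learns no more than equality, or it classifies all torsion-free abelian groups of rank one. We also characterize the countable families reducible to countable Borel equivalence relations.

\section{The Formal Framework}

Signatures are countable and relational, and contain $=$ and $\neq$. Operations are represented by their graphs. Structures have nonempty domains contained in $\omega$. Classes are closed under isomorphism, and a class is \emph{countable} if it has countably many isomorphism types. We write $\{\A_i:i\in J\}$ for the class of copies of pairwise non-isomorphic structures $\A_i$.

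Let $Atm_+$ be the set of atomic sentences with constants from $\omega$, and let $\Dp(\A)\subseteq Atm_+$ consist of those true in $\A$. A \emph{text} for $\A$ is an enumeration of $\Dp(\A)$. A countable class is \emph{$\TxtEx$-learnable} if some function on finite sequences stabilizes to $i$ along every text for every copy of $\A_i$.

For a countable set $C$, the sets $\{X:D\subseteq X\}$ with $D$ finite generate the Scott topology on $\Pow(C)$. For subsets of $\Pow(C)$, \emph{open} refers to this topology, while \emph{Borel}, \emph{analytic}, \emph{compact}, $F_\sigma$, and $F_{\sigma\delta}$ refer to the Cantor topology. A map $\Gamma$ between such spaces is Scott-continuous if and only if $\Gamma(X)$ is always the union of the $\Gamma(D)$ for finite $D\subseteq X$. We write $\Gamma(\A)$ for $\Gamma(\Dp(\A))$.

\begin{definition}
Let $E$ be an equivalence relation on $\Pow(C)$. We write $\K\leS E$, and say that $E$ \emph{learns} $\K$, if there is a Scott-continuous $\Gamma\colon\Pow(Atm_+)\to\Pow(C)$ such that for all $\A,\B\in\K$,
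\[\A\cong\B\iff\Gamma(\A)\mathrel{E}\Gamma(\B).\]
\end{definition}

An \emph{ideal} on $C$ is a nonempty family $I\subsetneq\Pow(C)$ closed under subsets and finite unions. Its dual filter is denoted by $I^*$. We put $X\mathrel{E_I}Y$ if $X\triangle Y\in I$.

The \emph{iterated Fr\'echet ideals} $\Fin^\xi$ on sets $C_\xi$ go back to Kat\v{e}tov~\cite{Kat}. Let $C_0$ be a singleton and $\Fin^0=\{\emptyset\}$. For $0<\xi<\omega_1$, fix a nondecreasing sequence $(\xi_n)$ with $\sup_n(\xi_n+1)=\xi$, and put
\[C_\xi=\bigcup_n\{n\}\times C_{\xi_n},\qquad
\Fin^\xi=\{Z\subseteq C_\xi: Z_n\in\Fin^{\xi_n}\text{ for almost all }n\}.\]
Here $Z_n$ is the $n$-th column of $Z$, and ``almost all'' means ``all but finitely many''.

An \emph{embedding} is a map preserving all atomic formulas, including $\neq$. For groups and linear orders this is the usual notion. We write $\A\sqsubseteq\B$ if $\A$ embeds into $\B$. Equivalently, $\Dp(\A')\subseteq\Dp(\B)$ for some copy $\A'$ of $\A$. As in~\cite{Ulrich}, a class has the \emph{Schr\"oder--Bernstein property} if $\A\sqsubseteq\B\sqsubseteq\A$ implies $\A\cong\B$ for its members.

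For $X\subseteq Atm_+$, let $\tp_X(\bar n)$ be the set of formulas $\exists\bar u\,\beta(\bar x,\bar u)$, with $\beta$ a finite conjunction of atomic formulas, such that for some $\bar k$ all conjuncts of $\beta(\bar n,\bar k)$ lie in $X$. This set depends Scott-continuously on $X$. For $\bar a$ in $\A$, we call $\tp_\A(\bar a)=\tp_{\Dp(\A)}(\bar a)$ the \emph{type} of $\bar a$. The type of the empty tuple is the \emph{existential theory} of $\A$.

\begin{proposition}\label{prop:nogo}
Every equivalence relation on $\Pow(\omega)$ that learns all $\TxtEx$-learnable families also learns a countable family that is not $\TxtEx$-learnable.
\end{proposition}
\begin{proof}
For $1\leq n\leq\omega$, let $\mathcal N_n$ be the $\{=,\neq\}$-structure on $\{k:k<n\}$. The finite $\mathcal N_n$ are learnable by counting, so some $\Gamma$ reduces them to the given relation $E$. Let $n(X)\leq\omega$ be the number of sentences $k=k$ in $X$, or $1$ if there are none. Then $\Delta(X)=\Gamma(\mathcal N_{n(X)})$ is Scott-continuous. The set $\Gamma(\mathcal N_\omega)$ is $E$-equivalent to $\Gamma(\mathcal N_n)$ for at most one finite $n$. After this $n$ is deleted, $\Delta$ reduces $\{\mathcal N_n:n\leq\omega\}$ to $E$.

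The remaining family is not learnable, by Gold's argument. Present larger and larger finite members, each until the learner conjectures it. This produces a text for $\mathcal N_\omega$ on which the learner diverges.
\end{proof}

\section{Monotone Formulas}\label{sect:monotone}

We use a version of the negation-free Borel hierarchy (cf.~\cite{Cenzer}) that starts from the Scott topology. The $\Sigma^m_1$ sets and the $\Pi^m_1$ sets are \emph{both} the open sets. For $2\leq\alpha<\omega_1$, a $\Sigma^m_\alpha$ set is a countable union of $\Pi^m_{\beta_i}$ sets, and a $\Pi^m_\alpha$ set is a countable intersection of $\Sigma^m_{\beta_i}$ sets, where $1\leq\beta_i<\alpha$.

Each class is contained in both classes of any higher level. It is closed under finite unions, finite intersections, and Scott-continuous preimages. Note that $\Sigma^m_2$ sets are open.

\begin{definition}
There are two kinds of variables, both ranging over the domain: \emph{ordinary variables} $x,u,v,\dots$ and \emph{obstacles} $y,z,\dots$. A \emph{basic} formula is a finite conjunction of atomic formulas in ordinary variables and of inequalities $x\neq y$ between an ordinary variable and an obstacle.
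\begin{itemize}
\item The $\Sigma^m_1$ formulas, also called $\Pi^m_1$, have the form $\bigvee_i\exists\bar u_i\,\chi_i$ with $\chi_i$ basic.
\item For $\alpha\geq2$, the $\Sigma^m_\alpha$ formulas have the form $\bigvee_i\exists\bar u_i\,\chi_i$, where $\chi_i$ is $\Pi^m_{\beta_i}$ and $1\leq\beta_i<\alpha$.
\item For $\alpha\geq2$, the $\Pi^m_\alpha$ formulas have the form $\bigwedge_i\forall\bar z_i\,\chi_i$, where $\chi_i$ is $\Sigma^m_{\beta_i}$ and $1\leq\beta_i<\alpha$.
\end{itemize}
The $\bar u_i$ are ordinary variables and the $\bar z_i$ are obstacles. Index sets are countable, and every formula has finitely many free variables.
\end{definition}

Up to equivalence, the $\Sigma^m_\alpha$ formulas are closed under finite conjunction, countable disjunction, and $\exists u$.

We also allow an obstacle to take a value outside the domain, which makes all its inequalities true. Since there are no negations, moving an obstacle outside the domain preserves truth. Hence $\forall z$ may equivalently range over any superset of the domain.

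\begin{lemma}\label{lem:sets}
For every $\Sigma^m_\alpha$ sentence $\varphi$ there is a $\Sigma^m_\alpha$ set $Q$ such that $\A\models\varphi$ if and only if $\Dp(\A)\in Q$. The same holds for $\Pi^m_\alpha$.
\end{lemma}
\begin{proof}
Evaluate formulas in an arbitrary $X\subseteq Atm_+$ as follows. Ordinary quantifiers range over the $n$ with $(n=n)\in X$, and obstacles range over $\omega$. An atomic formula in ordinary variables is true if it belongs to $X$. An inequality with an obstacle is true if the two values differ. By induction, for fixed values of the free variables, the sets $X$ satisfying a formula form a set of the corresponding class.
\end{proof}

For the converse we use Vaught's method of category transforms~\cite{Vaught}. The usual transform puts universally quantified variables inside relations, and the main task is to avoid this.

Fix $\A$. A \emph{listing} of $M\subseteq\dom(\A)$ is a sequence $\ell\in(M\cup\{*\})^\omega$ in which each element of $M$ occurs exactly once. The listings of $M$ form a $G_\delta$ subset of a product of discrete spaces, and hence a Polish space. Let $D(\ell)$ be the set of atomic sentences $R(n_1,\dots,n_k)$ such that no $\ell(n_i)$ is $*$ and $\A\models R(\ell(n_1),\dots,\ell(n_k))$. If $M=\dom(\A)$, this is the positive diagram of a copy of $\A$.

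Let $s\in2^{<\omega}$, and let $\bar a$ be a tuple without repetitions whose length is the number of ones in $s$. The string $s[\bar a]$ is obtained by replacing the zeros with $*$ and the ones with the successive entries of $\bar a$. For any tuple $\bar c$, let $\Li(s[\bar a];\bar c)$ be the space of sequences consisting of $s[\bar a]$ followed by a listing of $\dom(\A)\setminus(\bar a\cup\bar c)$. The tuples $\bar a$ and $\bar c$ may overlap.

\begin{lemma}\label{lem:vaught}
Let $Q\subseteq\Pow(Atm_+)$, let $s\in2^{<\omega}$, and let $\bar y$ be a tuple of obstacles.
\begin{enumerate}[(a)]
\item If $Q$ is $\Sigma^m_\alpha$, there is a $\Sigma^m_\alpha$ formula $\theta_{Q,s}(\bar x;\bar y)$ such that for all $\A,\bar a,\bar c$ as above, $\A\models\theta_{Q,s}(\bar a;\bar c)$ if and only if $\{\ell:D(\ell)\in Q\}$ is nonmeager in $\Li(s[\bar a];\bar c)$.
\item If $Q$ is $\Pi^m_\alpha$ and $\alpha\geq2$, there is a $\Pi^m_\alpha$ formula $\pi_{Q,s}(\bar x;\bar y)$ expressing in the same way that this set is comeager.
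\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $\alpha$, for all $s$ and $\bar y$ at once. Let $\mathrm{new}(\bar u)$ be the basic formula saying that the entries of $\bar u$ differ from each other and from those of $\bar x\bar y$. The basic open subsets of $\Li(s[\bar a];\bar c)$ are the sets $\Li(t[\bar a\bar b];\bar c)$, where $t\supseteq s$ and $\mathrm{new}(\bar b)$ holds.

(a) Suppose that $Q$ is open, which covers $\alpha\leq2$. Then $\{\ell:D(\ell)\in Q\}$ is open, so it is nonmeager if and only if it is nonempty. This means that for some finite $D\in Q$, some string $t[\bar a\bar b]$ as above makes all sentences of $D$ true. That is a $\Sigma^m_1$ condition.

For $\alpha\geq3$, write $Q=\bigcup_iQ_i$, where $Q_i$ is $\Pi^m_{\beta_i}$ and $2\leq\beta_i<\alpha$. By the Baire property we can take
\[\theta_{Q,s}=\bigvee_i\bigvee_{t\supseteq s}\exists\bar u\,\big(\mathrm{new}(\bar u)\wedge\pi_{Q_i,t}(\bar x\bar u;\bar y)\big).\]

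(b) Write $Q=\bigcap_iQ_i$, where $Q_i$ is $\Sigma^m_{\beta_i}$ and $\beta_i<\alpha$. Put
\[\pi_{Q,s}=\bigwedge_{i,n,k}\forall z_1\dots z_n\bigvee_{j\leq n}\exists u_1\dots u_j\Big(\mathrm{new}(\bar u)\wedge\bigwedge_{t,\bar v}\theta_{Q_i,t}(\bar x\bar v;\bar y\bar z)\Big).\]
Here $t$ ranges over the extensions of $s$ of length at most $k$ with exactly $j$ further ones, and $\bar v$ ranges over the rearrangements of $\bar u$. The inner conjunction is finite, so the formula is $\Pi^m_\alpha$. Note that $\mathrm{new}(\bar u)$ does not mention $\bar z$.

Suppose that the set is comeager. Given values $\bar d$ for $\bar z$, let $\bar b$ enumerate $\bar d\setminus(\bar a\cup\bar c)$. For every rearrangement $\bar b'$ of $\bar b$ and every relevant $t$, the space $\Li(t[\bar a\bar b'];\bar c\bar d)$ equals $\Li(t[\bar a\bar b'];\bar c)$. This is a nonempty open subset of $\Li(s[\bar a];\bar c)$. Hence $\bar b$ is a witness for $\bar u$.

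Conversely, suppose that $\A\models\pi_{Q,s}(\bar a;\bar c)$, and put $\sigma=s[\bar a]$. Fix $i$ and a basic open set $\Li(\sigma\tau;\bar c)$. It suffices to show that $D(\ell)\in Q_i$ for nonmeager many $\ell$ in this set. Let $\bar d$ consist of the entries of $\tau$ other than $*$. Apply the formula to $\bar d$, with $n=|\bar d|$ and $k=|\sigma\tau|+n$, and obtain a witness $\bar b$.

Let $\bar e$ enumerate $\bar b\setminus\bar d$, and obtain $\tau'$ from $\tau$ by replacing the entries of $\bar d\setminus\bar b$ with $*$. The string $\sigma\tau'\bar e$ is one of those covered by the inner conjunction. So $D(\ell)\in Q_i$ for nonmeager many $\ell\in\Li(\sigma\tau'\bar e;\bar c\bar d)$. Restoring the erased entries is a homeomorphism
\[\Li(\sigma\tau'\bar e;\bar c\bar d)\longrightarrow\Li(\sigma\tau\bar e;\bar c),\]
since in both spaces the tail lists $\dom(\A)\setminus(\bar a\cup\bar b\cup\bar c\cup\bar d)$. This map can only enlarge $D(\ell)$, and $Q_i$ is closed under supersets. Its range is an open subset of $\Li(\sigma\tau;\bar c)$, so we are done.
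\end{proof}

\begin{theorem}[Monotone Pullback Theorem]\label{th:pullback}
Let $\Gamma$ be Scott-continuous, let $\alpha\geq2$, and let $Q$ be a $\Sigma^m_\alpha$ (or $\Pi^m_\alpha$) set. There is a $\Sigma^m_\alpha$ (or $\Pi^m_\alpha$) sentence that is true in $\A$ whenever $\Gamma$ maps every copy of $\A$ into $Q$, and false in $\A$ whenever $\Gamma$ maps no copy of $\A$ into $Q$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:vaught} to $\Gamma^{-1}(Q)$, with $s$ and $\bar y$ empty.
\end{proof}

By Lemma~\ref{lem:sets}, it follows that the Scott-continuous embeddings between classes of structures, as defined in~\cite{Text}, pull back monotone sentences level by level. At the lowest level the obstacles add no distinguishing power.

\begin{lemma}\label{lem:types}
If $\tp_\A(\bar a)\subseteq\tp_\B(\bar b)$, then every $\Pi^m_2$ formula without free obstacles that is true of $\bar a$ is true of $\bar b$.
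\end{lemma}
\begin{proof}
Consider a conjunct $\forall z_1\dots z_n\,\chi$, where $\chi$ is $\Sigma^m_1$. Give $M=\dom(\A)\cup\{*\}$ the cofinite topology. For each $\bar c\in M^n$, choose a true disjunct of $\chi(\bar a;\bar c)$ and witnesses for it. The same choice works on a neighborhood of $\bar c$. By compactness of $M^n$, finitely many choices suffice.

These choices involve a finite set $F\supseteq\bar a$ and finitely many atomic facts. By the hypothesis, there is an injection $h\colon F\to\dom(\B)$ that preserves these facts and sends $\bar a$ to $\bar b$. Given $\bar d$ in $\B$, put $c_i=h^{-1}(d_i)$ if this is defined, and $c_i=*$ otherwise. Then $h$ maps the witnesses for $\bar c$ to witnesses for $\chi(\bar b;\bar d)$.
\end{proof}

\section{Characterization of $E_{\Fin^\xi}$-Learnability}

\begin{theorem}\label{th:levels}
Let $1\leq\xi<\omega_1$ and $\gamma=1+\xi+1$. For a countable class $\K=\{\A_i:i\in J\}$, the following are equivalent:
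\begin{enumerate}[(1)]
\item $\K\leS E_{\Fin^\xi}$.
\item There are a partial order $\preceq$ on $J$, $\Sigma^m_\gamma$ sentences $\varphi_i$, and $\Pi^m_\gamma$ sentences $\psi_i$ satisfying $(\ddagger)$ for all $i,j\in J$.
\end{enumerate}
\end{theorem}

We divide the proof into three lemmas. They give a negation-free form of Kat\v{e}tov's description of the Baire classes by limits along filters~\cite{Kat,DSR}.

\medskip
\textbf{(1)}$\Rightarrow$\textbf{(2)}. We begin with a separation lemma; compare~\cite[Lemma~17]{DM} for the Cantor topology.

\begin{lemma}\label{lem:sep}
Let $\xi<\omega_1$, and let $Y\subseteq C_\xi$ be outside $\Fin^\xi$. There are a $\Sigma^m_{1+\xi+1}$ set $S$ and a $\Pi^m_{1+\xi+1}$ set $P$, each of which contains every $Z$ with $Y\setminus Z\in\Fin^\xi$ and no $Z$ with $Y\cap Z\in\Fin^\xi$.
\end{lemma}
\begin{proof}
For $\xi=0$, take $S=P=\{C_0\}$. For $\xi>0$, the set $N=\{n:Y_n\notin\Fin^{\xi_n}\}$ is infinite. For $n\in N$, let $S_n,P_n$ be given by induction for $Y_n$. Put
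\begin{align*}
S&=\{Z:Z_n\in P_n\text{ for almost all }n\in N\},\\
P&=\{Z:Z_n\in S_n\text{ for infinitely many }n\in N\}.
\end{align*}
Both sets separate as required. They have the stated complexity because $1+\xi_n+1\leq1+\xi$.
\end{proof}

Let $\Gamma$ witness (1). Put $X^i=\Gamma(\A_i)$ and $Y^{ij}=X^i\setminus X^j$. Declare $i\preceq j$ if $Y^{ij}\in\Fin^\xi$. This is a partial order, and the set $N_{ij}=\{n:Y^{ij}_n\notin\Fin^{\xi_n}\}$ is infinite exactly when $i\not\preceq j$. For $n\in N_{ij}$, apply Lemma~\ref{lem:sep} to $Y^{ij}_n$ and obtain $S^{ij}_n$ and $P^{ij}_n$. Define
\begin{align*}
U_i&=\{Z:\text{for almost all }n,\ Z_n\in P^{ik}_n\text{ for all }k\text{ with }n\in N_{ik}\},\\
V_i&=\{Z:\text{for infinitely many }n,\ Z_n\in S^{ki}_n\text{ for some }k\text{ with }n\in N_{ki}\}.
\end{align*}
Then $U_i$ is $\Sigma^m_\gamma$ and $V_i$ is $\Pi^m_\gamma$.

Suppose that $Z\triangle X^j\in\Fin^\xi$. In the following statements, $n$-th columns are compared modulo $\Fin^{\xi_n}$.
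\begin{itemize}
\item If $i\preceq j$, then for almost all $n$, $Z_n$ contains $X^i_n$ and hence every $Y^{ik}_n$. So $Z\in U_i$.
\item If $i\not\preceq j$, then $Z_n$ is disjoint from $Y^{ij}_n$ for almost all $n\in N_{ij}$. So $Z\notin U_i$.
\item If $j\preceq i$, then for almost all $n$, $Z_n$ is contained in $X^i_n$ and hence disjoint from every $Y^{ki}_n$. So $Z\notin V_i$.
\item If $j\not\preceq i$, then $Z_n$ contains $Y^{ji}_n$ for almost all $n\in N_{ji}$. So $Z\in V_i$.
\end{itemize}
Theorem~\ref{th:pullback}, applied to $U_i$ and $V_i$, gives $\varphi_i$ and $\psi_i$.

\medskip
\textbf{(2)}$\Rightarrow$\textbf{(1)}. Let $W\subseteq\Pow(Atm_+)$, and let $(J,\preceq)$ be a countable partial order. Call $g\colon W\to J$ \emph{$\alpha$-monotone} if for each $i$, the sets
\[\{X\in W:i\preceq g(X)\}\quad\text{and}\quad\{X\in W:g(X)\not\preceq i\}\]
are the intersections of $W$ with a $\Sigma^m_\alpha$ set and a $\Pi^m_\alpha$ set, respectively. Write $\dn j=\{i:i\preceq j\}$.

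A learner that outputs the least unrefuted hypothesis is not monotone in its data. The next lemma replaces it with one that is.

\begin{lemma}\label{lem:limit}
Let $\delta\geq2$, and let $g$ be $(\delta+1)$-monotone. There are ordinals $1=\beta_0\leq\beta_1\leq\dots<\delta$ and sets $Q_{n,i}$, both $\Sigma^m_{\beta_n+1}$ and $\Pi^m_{\beta_n+1}$, such that for every $X\in W$ and almost all $n$,
\[\{i:X\in Q_{n,i}\}=\dn g(X).\]
\end{lemma}
\begin{proof}
Write the two sets associated with $i$ as $W\cap\bigcup_kP_{i,k}$ and $W\cap\bigcap_kS_{i,k}$, where $P_{i,k}$ is $\Pi^m_\delta$ and $S_{i,k}$ is $\Sigma^m_\delta$. Enumerate the triples $(i,P_{i,k},S_{i,k})$ as $(j_e,P_e,S_e)$, $e\in\omega$. Write $P_e=\bigcap_tP^t_e$ and $S_e=\bigcup_tS^t_e$ with constituents of levels below $\delta$.

Given $X$ and $n$, start with $w=\emptyset$. For $e=n-1,\dots,0$, in this order, carry out two instructions:
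\begin{enumerate}[(i)]
\item if $X\in\bigcap_{t<n}P^t_e$, replace $w$ with $w\cup\dn j_e$;
\item if $X\notin\bigcup_{t<n}S^t_e$, replace $w$ with $w\cap\dn j_e$.
\end{enumerate}
Let $Q_{n,i}$ be the set of $X$ for which $i$ belongs to the final $w$.

For fixed $i$, step $e$ acts on the set $\{X:i\in w\}$ by union with $\bigcap_{t<n}P^t_e$ if $i\preceq j_e$, and by intersection with $\bigcup_{t<n}S^t_e$ otherwise. So $Q_{n,i}$ is obtained by finite unions and intersections from the constituents with $e,t<n$. Let $\beta_n$ be their largest level, with $\beta_0=1$.

Now let $X\in W$ and $j=g(X)$. There are $e,e'$ with $j_e=j_{e'}=j$, $X\in P_e$, and $X\notin S_{e'}$. For large $n$ and all $d\leq\max(e,e')$, step $d$ takes a union exactly when $X\in P_d$, and an intersection exactly when $X\notin S_d$. Thus in these last steps every union is with a subset of $\dn j$, and every intersection is with a superset of $\dn j$. Step $e$ ensures $w\supseteq\dn j$, step $e'$ ensures $w\subseteq\dn j$, and neither inclusion is destroyed later.
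\end{proof}

\begin{lemma}\label{lem:realize}
Let $\xi\geq1$, let $g\colon W\to J$ be $(1+\xi+1)$-monotone, and let $(i_n)$ be a sequence in $J$. There is a Scott-continuous $\Gamma$ such that for all $X\in W$,
\[\Gamma(X)\ \mathrel{E_{\Fin^\xi}}\ \bigcup\big\{\{n\}\times C_{\xi_n}:i_n\preceq g(X)\big\}.\]
\end{lemma}
\begin{proof}
We use induction on $\xi$. Apply Lemma~\ref{lem:limit} with $\delta=1+\xi$. Let $k_n$ be the largest $k\leq n$ with $\beta_k\leq1+\xi_n$. Then $k_n\to\infty$, and $R_n=Q_{k_n,i_n}$ is both $\Sigma^m_{1+\xi_n+1}$ and $\Pi^m_{1+\xi_n+1}$.

There is a Scott-continuous $\Gamma_n$ whose value, modulo $\Fin^{\xi_n}$, is $C_{\xi_n}$ on $R_n$ and $\emptyset$ elsewhere. If $\xi_n=0$, this holds because $R_n$ is open. Otherwise, apply the induction hypothesis to the characteristic function of $R_n$, with $0\prec1$ and the constant sequence $1$.

Let $\Gamma(X)$ have columns $\Gamma_n(X)$. For $X\in W$ and almost all $n$, we have $X\in R_n$ if and only if $i_n\preceq g(X)$, as required.
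\end{proof}

Assume (2). By Lemma~\ref{lem:sets}, the map sending the positive diagram of each copy of $\A_j$ to $j$ is $\gamma$-monotone. Apply Lemma~\ref{lem:realize} to a sequence in which every index occurs infinitely often. For distinct $j$, the sets $\{n:i_n\preceq j\}$ have infinite symmetric difference. So $\Gamma$ is a reduction, and Theorem~\ref{th:levels} is proved. \qed

\section{Arbitrary Ideals}

\begin{theorem}\label{th:sb}
Let $\K$ be a class of structures.
\begin{enumerate}[(a)]
\item $\K\leS E_I$ for some ideal $I$ if and only if $\K$ has the Schr\"oder--Bernstein property. One analytic ideal works for all such classes in a given signature.
\item If $\K$ is Borel, then $\K\leS E_I$ for some Borel ideal $I$ if and only if $\K$ has the Schr\"oder--Bernstein property and isomorphism on $\K$ is Borel.
\item If $\K$ is countable, then $\K\leS E_{\Fin^\xi}$ for some $\xi<\omega_1$ if and only if $\K$ has the Schr\"oder--Bernstein property.
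\end{enumerate}
\end{theorem}

Parts (a) and (b) use Rosendal's idea of generating an ideal from a given relation~\cite{Ros}.

For (c) we need the tree of partial embeddings. Enumerate $\dom(\A)$ as $a_0,a_1,\dots$, with every element occurring infinitely often. Enumerate the relation symbols, starting with $=$. Let $\delta_n(x_0,\dots,x_{n-1})$ be the set of atomic formulas in the first $n$ symbols that are true of $(a_0,\dots,a_{n-1})$. Put
\[T(\A,X)=\{t\in\omega^{<\omega}:\delta_{|t|}(t)\subseteq X\}.\]
Let $r(\A,\B)$ be the rank of the root of $T(\A,\Dp(\B))$, where nodes on an infinite branch have rank $\infty$. It depends on $\B$ only up to isomorphism, and it equals $\infty$ exactly when $\A\sqsubseteq\B$.

\begin{proof}[Proof of Theorem~\ref{th:sb}]
Suppose that $\Gamma$ reduces $\K$ to $E_I$, and that $\A\sqsubseteq\B$ in $\K$. Then $\Gamma(\A')\subseteq\Gamma(\B)$ for a copy $\A'$ of $\A$, so $\Gamma(\A)\setminus\Gamma(\B)\in I$. This gives the Schr\"oder--Bernstein property. Scott-continuous maps are Borel, so all the stated conditions are necessary.

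(a) Let $C$ be the set of finite unions of basic open subsets of $\Pow(Atm_+)$, including $\emptyset$. The map $\Gamma(X)=\{U\in C:X\in U\}$ is Scott-continuous. Let $I$ be generated by the sets $\Gamma(\A)\setminus\Gamma(\A')$ with $\A\cong\A'$. This ideal is analytic, and it is proper since no generator has $\emptyset$ as an element. It suffices to show that
\[\A\sqsubseteq\B\iff\Gamma(\A)\setminus\Gamma(\B)\in I.\]
The forward implication follows as above.

Suppose that $\A\not\sqsubseteq\B$, and consider finitely many generators. Let $F$ consist of $\A$, $\B$, and the structures defining these generators. Put $F_1=\{\mathcal M\in F:\A\sqsubseteq\mathcal M\}$. For each $\mathcal M\in F_1$, there is a finite $D_{\mathcal M}\subseteq\Dp(\mathcal M)$ that is contained in the positive diagram of no member of $F\setminus F_1$. Let $U$ be the union of the corresponding basic open sets. For $\mathcal M\in F$, we then have $U\in\Gamma(\mathcal M)$ if and only if $\A\sqsubseteq\mathcal M$. So $U$ belongs to $\Gamma(\A)\setminus\Gamma(\B)$, but to none of the given generators.

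(b) Keep $\Gamma$ and $I$. The set
\[N=\{C\}\cup\{\Gamma(\A)\triangle\Gamma(\B):\A,\B\in\K,\ \A\not\cong\B\}\]
is analytic and disjoint from $I$. Call $H\subseteq\Pow(C)$ \emph{small} if no finite union of its members includes a member of $N$. For an analytic family $(H_t)$, the set of $t$ with $H_t$ small is coanalytic. For such a property, the First Reflection Theorem~\cite[35.10, dual form]{Kechris} says that every small analytic set is contained in a small Borel set.

The ideal generated by a small Borel set is small and analytic. Alternating these two steps gives $I\subseteq H_0\subseteq I_1\subseteq H_1\subseteq\cdots$, where the $H_n$ are small Borel sets and the $I_n$ are ideals. The union is a Borel ideal containing $I$ and disjoint from $N$.

(c) Write $\K=\{\A_i:i\in J\}$, and order $J$ by embeddability. For fixed $i$, let $R_{t,\beta}$ be the set of $X$ such that $t$ is a node of rank at least $\beta$ in $T(\A_i,X)$. The set $R_{t,0}$ is open, and
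\[R_{t,\beta}=R_{t,0}\cap\bigcap_{\beta'<\beta}\bigcup_nR_{tn,\beta'}.\]
So all these sets belong to the monotone hierarchy.

Choose a countable $\beta$ above all countable values $r(\A_i,\A_j)$, and let $Q_i$ be the set $R_{\emptyset,\beta}$ for $i$. A copy of $\A_j$ lies in $Q_i$ if and only if $i\preceq j$. It lies in $\bigcup_{k\not\preceq i}Q_k$ if and only if $j\not\preceq i$. Theorems~\ref{th:pullback} and~\ref{th:levels} now apply for sufficiently large $\xi$.
\end{proof}

If elements may have many names, the power of \emph{every} ideal on pairs is measured by one ordinal. Following the construction in~\cite{LE}, let $\tilde\A$ have domain $\dom(\A)\times\omega$, coded in $\omega$. Besides $=$ and $\neq$, it has a relation $\tilde R$ for each symbol $R$ of $\A$ (including $=$ and $\neq$), namely the preimage of $R$ under the projection.

\begin{theorem}\label{th:rho}
For every ideal $I$ there is an ordinal $\rho(I)\leq\omega_1$ such that for all non-isomorphic $\A$ and $\B$ in the same signature,
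\[\{\tilde\A,\tilde\B\}\leS E_I\iff\min\{r(\A,\B),r(\B,\A)\}<\rho(I).\]
\end{theorem}
\begin{proof}
Call $\beta<\omega_1$ \emph{good} if there are $Y\notin I$ and a Scott-continuous $\Delta$ on $\Pow(\omega^{<\omega})$ such that $Y\setminus\Delta(T)\in I$ for all ill-founded trees $T$, and $Y\cap\Delta(T)\in I$ for all trees of rank at most $\beta$. The good ordinals form an initial segment $\rho(I)$.

Suppose that $r(\A,\B)$ is good. Form $T(\A,X)$ using the symbols $\tilde R$ in place of $R$. This tree is ill-founded on copies of $\tilde\A$ and has rank $r(\A,\B)$ on copies of $\tilde\B$. Hence $X\mapsto Y\cap\Delta(T(\A,X))$ is a reduction.

Conversely, let $\Gamma$ be a reduction. By symmetry, assume $Y=\Gamma(\tilde\A)\setminus\Gamma(\tilde\B)\notin I$. Then $\A\not\sqsubseteq\B$, so $r(\A,\B)<\omega_1$. Identify the nonempty finite sequences with distinct even numbers. Let $\Theta(T)$ consist of the true equalities and inequalities between nonempty nodes of $T$, together with the sentences
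\[\delta_{|t|}(t{\upharpoonright}1,\ t{\upharpoonright}2,\ \dots,\ t),\qquad t\in T,\]
written in the symbols $\tilde R$. The map $\Theta$ is Scott-continuous. If $T$ has an infinite branch, then $\Theta(T)$ contains the positive diagram of a copy of $\tilde\A$ on that branch.

If $T$ has rank at most $r(\A,\B)$, there is a map $h\colon T\to T(\A,\Dp(\B))$ preserving length and extension. Send each nonempty $t\in T$ to $(b,t)$, where $b$ is the last entry of $h(t)$. This injection preserves the facts in $\Theta(T)$. Naming the other elements of $\tilde\B$ by odd numbers, we see that $\Theta(T)$ is contained in the positive diagram of a copy of $\tilde\B$. So $Y$ and $\Gamma\circ\Theta$ witness that $r(\A,\B)$ is good.
\end{proof}

\section{Applications}\label{sect:appl}

The pair of linear orders $\{1+\eta,\eta+1\}$ is $\TxtEx$-learnable, since having a least element and having a greatest element are $\Sigma^p_2$ properties. Its members are bi-embeddable, so no $E_I$ learns it. Other $\TxtEx$-learnable pairs occur cofinally in the hierarchy of Theorem~\ref{th:levels}.

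\begin{proposition}\label{prop:ordinals}
Let $1\leq\alpha,\xi<\omega_1$. The $\TxtEx$-learnable pair $\{\omega^\alpha,(\omega^\alpha)^*\}$ is learned by $E_{\Fin^\xi}$ if and only if $1+\xi>2\alpha$.
\end{proposition}
\begin{proof}
Let $\lambda_0(u,v)$ be true. For $\beta\geq1$, let $\lambda_\beta(u,v)$ be the $\Pi^m_{2\beta}$ formula
\[\bigwedge_{\beta'<\beta}\bigwedge_k\exists x_0\dots x_k\Big(u<x_0<\dots<x_k<v\wedge\bigwedge_{i<k}\lambda_{\beta'}(x_i,x_{i+1})\Big).\]
In a well-order, or in its reverse, this says that the interval $(u,v)$ contains a copy of $\omega^\beta$ or of its reverse. Call such an interval \emph{$\beta$-large}. Write $\lambda_\alpha(-\infty,v)$ for the formula with $u<x_0$ omitted. The $\Sigma^m_{2\alpha+1}$ sentence $\exists v\,\lambda_\alpha(-\infty,v)$ holds in $(\omega^\alpha)^*$ and fails in $\omega^\alpha$. If $1+\xi>2\alpha$, it is both $\Sigma^m_{1+\xi+1}$ and $\Pi^m_{1+\xi+1}$. So Theorem~\ref{th:levels} applies with a two-element chain.

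For the converse, it suffices to show that the two orders satisfy the same $\Pi^m_{2\alpha+1}$ sentences. Let $h$ be a finite partial isomorphism between linear orders $\A$ and $\B$, whose range divides $\B$ into $\beta$-large intervals, where $\beta\geq1$. Let $\bar a$ be in the domain of $h$, and let $\bar d$ be in $\B$. Put $c_i=h^{-1}(d_i)$ if this is defined, and $c_i=*$ otherwise. We show by induction on $\beta$ that for every $\Pi^m_{2\beta+1}$ formula $\chi$,
\[\A\models\chi(\bar a;\bar c)\ \Longrightarrow\ \B\models\chi(h(\bar a);\bar d).\]

Given values in $\B$ for the outer universal quantifiers, append them to $\bar d$ and extend $\bar c$ accordingly. We are left with a $\Sigma^m_{2\beta}$ formula. Choose witnesses for it in $\A$. After merging existential quantifiers, the formula they satisfy is either basic or $\Pi^m_{2\beta'+1}$ with $1\leq\beta'<\beta$. Extend $h$ to the witnesses so that the new values avoid $\bar d$ and, in the second case, all intervals are $\beta'$-large. This does not change $\bar c$. A basic formula is preserved directly, and in the second case the induction hypothesis applies.
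\end{proof}

We turn to the benchmarks of~\cite{BCS}. The relations $E_0$, $E_1$, $E_2$, $E_3$, $Z_0$ come from the ideals of finite sets, sets with almost all columns empty, sets $X$ with $\sum_{n\in X}\frac1{n+1}<\infty$, sets with all columns finite, and sets of density zero. All five ideals are $F_{\sigma\delta}$.

We use three known facts about a Borel ideal $H$ on a countable set $Y$ that contains all finite sets. Call $H$ \emph{separated} if some $F_\sigma$ set contains $H$ and is disjoint from $H^*$. We regard $\Fin^2$ as an ideal on $\omega^2$.
\begin{enumerate}[(F1)]
\item If $H$ is not separated, there is $f\colon Y\to\omega^2$ with $f^{-1}(Z)\in H$ for all $Z\in\Fin^2$ (\cite[Theorem~7.5]{DSR}, \cite[Theorem~4]{LR}).
\item If $H$ is $F_{\sigma\delta}$, then $H$ is separated~\cite{Sol}.
\item There is a partition of $Y$ into finite blocks such that no union of infinitely many blocks belongs to $H$~\cite{Tal}.
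\end{enumerate}

\begin{theorem}\label{th:gap}
For a Borel ideal $I$ containing all finite sets, the following are equivalent:
\begin{enumerate}[(1)]
\item $E_I$ learns some pair of non-isomorphic structures with the same existential theory.
\item There are $Y\notin I$ and $f\colon Y\to\omega^2$ with $f^{-1}(Z)\in I$ for all $Z\in\Fin^2$.
\item $E_I$ learns the class of all torsion-free abelian groups of rank one.
\end{enumerate}
These conditions fail for every $F_{\sigma\delta}$ ideal. When they fail, $E_I$ learns an arbitrary class if and only if its non-isomorphic members have different existential theories.
\end{theorem}
\begin{proof}
\textbf{(1)}$\Rightarrow$\textbf{(2)}. Let $\Gamma$ reduce such a pair $\{\A,\B\}$, with $Y=\Gamma(\A)\setminus\Gamma(\B)\notin I$. Put $H=I\cap\Pow(Y)$. The map $X\mapsto Y\cap\Gamma(X)$ sends copies of $\A$ into $H^*$ and copies of $\B$ into $H$.

Suppose that $H$ is covered by compact sets $K_n\subseteq\Pow(Y)$ disjoint from $H^*$. Let $O_n$ consist of the subsets of $Y$ that are contained in no member of $K_n$. By compactness, $O_n$ is open. The $\Pi^m_2$ set $\bigcap_nO_n$ contains $H^*$ and is disjoint from $H$. Theorem~\ref{th:pullback} gives a $\Pi^m_2$ sentence true in $\A$ and false in $\B$, contrary to Lemma~\ref{lem:types}. So $H$ is not separated. Now (F1) gives (2), and (F2) shows that $I$ is not $F_{\sigma\delta}$.

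\textbf{(2)}$\Rightarrow$\textbf{(3)}. Apply (F3) to the ideal $\{Z\subseteq\omega:f^{-1}(\omega\times Z)\in I\}$, and index the blocks $B_q$ by the prime powers $q$. For a nonzero element $a$ of a group $\A$ in the class, let $B(a)$ be the union of the $B_q$ with $q$ dividing $a$. By Baer's theorem~\cite{Baer}, nonzero $a\in\A$ and $b\in\B$ satisfy $B(a)\mathrel{E_0}B(b)$ if and only if $\A\cong\B$.

Let the $n$-th column of $\Delta(\A)$ be the union of the $B(a)$ over the nonzero $a$ that are at most $n$ as natural numbers. Being nonzero and being divisible by $q$ are positive existential conditions, so $\Delta$ is given by a Scott-continuous map. For any nonzero $a$, the set $\Delta(\A)$ equals $\omega\times B(a)$ modulo $\Fin^2$. By the choice of the blocks, $\A\mapsto f^{-1}(\Delta(\A))$ is a reduction to $E_I$.

\textbf{(3)}$\Rightarrow$\textbf{(1)}. Take $\mathbb Z$ and $\mathbb Q$.

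Finally, apply (F3) to $I$ and index the blocks as $B_{n,k}$. Then $X\mapsto\bigcup\{B_{n,k}:n\in X,\ k\in\omega\}$ reduces equality to $E_I$. Composing it with the map that outputs the existential theory proves the last assertion.
\end{proof}

In particular, the classical reduction of rank-one groups to $E_0$ cannot be carried out by an enumeration operator with any oracle.

It remains to treat the countable equivalence relations, that is, those with countable classes, and the relation $E_{set}$ of having the same set of columns. Let $E(G)$ be the orbit relation of the shift action of a countable group $G$ on $\Pow(G)$. A structure \emph{realizes} a type $p$ if the type of one of its tuples is exactly $p$.

\begin{lemma}\label{lem:value}
Let $\Gamma$ be Scott-continuous, and suppose that $\Gamma(D(\ell))=Z$ for nonmeager many listings $\ell$ of $\dom(\A)$. Then $\A$ realizes a type $p$ such that every structure realizing $p$ has a copy $\B$ with $\Gamma(\B)=Z$.
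\end{lemma}
\begin{proof}
These listings are comeager in some $\Li(s[\bar a];\emptyset)$. The set $P=\{X:Z\subseteq\Gamma(X)\}$ is $\Pi^m_2$, and $S=\{X:\Gamma(X)\not\subseteq Z\}$ is open. The tuple $\bar a$ satisfies $\pi_{P,s}\wedge\neg\theta_{S,s}$. By Lemma~\ref{lem:types}, so does every tuple of the same type. Now apply Lemma~\ref{lem:vaught}.
\end{proof}

\begin{corollary}
An arbitrary class is learned by $E_{set}$ if and only if its non-isomorphic members realize different sets of types.
\end{corollary}
\begin{proof}
For sufficiency, output one empty column and one column for each tuple $\bar n$. The latter is $\tp_X(\bar n)$ if $X$ contains all the sentences $n_i=n_i$, and is empty otherwise.

Conversely, let $\Gamma$ be a reduction, and let $Z$ be a column of $\Gamma(\A)$. By the Baire category theorem, $Z$ occurs in one fixed position for nonmeager many listings. By Lemma~\ref{lem:value}, it is a column of $\Gamma(\B)$ for every $\B$ in the class that realizes the same types as $\A$. By symmetry, such a $\B$ is isomorphic to $\A$.
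\end{proof}

\begin{theorem}\label{th:countable}
For a countable class $\K=\{\A_i:i\in J\}$, the following are equivalent:
\begin{enumerate}[(1)]
\item Some countable equivalence relation learns $\K$.
\item Each $\A_i$ realizes a type $p_i$ that no other $\A_j$ realizes.
\item $\K\leS E(\mathbb Z^2)$.
\end{enumerate}
Every $\TxtEx$-learnable class satisfies these conditions.
\end{theorem}
\begin{proof}
Clearly (3) implies (1). Under (1), the reduction takes countably many values on the copies of $\A_i$, so Lemma~\ref{lem:value} gives (2). If $\K$ is $\TxtEx$-learnable, let $p_i$ be the type of a witness to the $\Sigma^p_2$ sentence that singles out $\A_i$. Being a witness depends only on the type, so (2) holds.

\textbf{(2)}$\Rightarrow$\textbf{(3)}. We use a lexicographic construction, in the spirit of~\cite[Proposition~4.2]{BGV}. Enumerate each $p_i$. List as $(i_e,\bar n_e)$, $e\in\omega$, all pairs $(i,\bar n)$ in which $\bar n$ has the length appropriate to $p_i$. Put $s_e(X)=\omega+1$ if $\tp_X(\bar n_e)\not\subseteq p_{i_e}$. Otherwise, let $s_e(X)$ be the largest $k\leq\omega$ such that $\tp_X(\bar n_e)$ contains the first $k$ formulas of $p_{i_e}$. This \emph{state} is monotone in $X$ and is the supremum of its values on finite subsets of $X$. It equals $\omega$ exactly when $\tp_X(\bar n_e)=p_{i_e}$.

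Choose distinct cosets $G_i$ of the dense subgroup $\mathbb Z+\mathbb Z\sqrt2$ of $\mathbb R$. For finite sequences $w$ of states other than $\omega$, choose recursively nondegenerate compact intervals $K_w$ and interior points $r_w\in K_w\cap G_{i_{|w|}}$ such that, inside $K_w$,
\[K_{w0}<K_{w1}<\dots<r_w<K_{w(\omega+1)},\]
and the intervals $K_{wn}$ converge to $r_w$.

Define $g_k(X)$ from the sequence $(s_e(X))_{e<k}$. If $\omega$ occurs in it, let $g_k(X)=r_w$, where $w$ is the part before the first occurrence. Otherwise, let $g_k(X)=\min K_w$, where $w$ is the whole sequence. This value is monotone in the lexicographic order of the sequences, and hence monotone in $X$.

When $X$ is approximated by finite subsets, each state other than $\omega$ is eventually attained, while a state $\omega$ is attained or approached. By the convergence of the intervals, $g_k(X)$ is therefore the supremum of the $g_k(D)$ for finite $D\subseteq X$. Also $g_k\leq g_{k+1}$. Hence
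\[\Gamma(X)=\{(m,n)\in\mathbb Z^2:m+n\sqrt2<\sup_kg_k(X)\}\]
is Scott-continuous.

On a copy of $\A_i$ some state equals $\omega$, and every such state has $i_e=i$. So $\sup_kg_k(X)\in G_i$. Two half-planes of the displayed form are translates exactly when their bounds lie in the same coset. Thus $\Gamma$ is a reduction.
\end{proof}

Taking preimages under a surjection from the free group $F_2$ onto $\mathbb Z^2$ reduces $E(\mathbb Z^2)$ to $E(F_2)$. So the universal countable Borel equivalence relation $E(F_2)$ learns exactly the same countable families.

\section{Further Discussion}

For positive data, the learning power of a relation depends on how it sits in the inclusion order, and not only on its Borel degree. The relations $E_0$ and $E(\mathbb Z^2)$ are both hyperfinite and non-smooth. Yet the first learns no more than equality, while the second learns every $\TxtEx$-learnable family.

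Two matters remain open. Our reductions use arbitrary oracles, and Theorem~\ref{th:rho} covers all ideals only for pairs with repeated names.

\begin{question}
For computable $\xi$, is there a version of Theorem~\ref{th:levels} for enumeration operators and computable monotone sentences?
\end{question}

\begin{question}
How are the learning powers of Borel ideals ordered on arbitrary countable families?
\end{question}

\end{document}
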